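# Robust Domain Adaptation with Fewer Labels than Regions: Exact Minimax Regret and the Uniqueness of λ-shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many source labels are needed to minimize the worst-case target loss when the label distribution may shift in each of $K$ regions. We assume finitely many labels, a bounded loss, and known region masses of bounded ratio. For every continuous shift model, and hypothesis classes of bounded size, we determine the limit of the minimax regret with $K^\alpha$ labels, for all $0<\alpha<1$ other than $1/2,2/3,3/4,\dots$. The regret vanishes for all losses once $\alpha$ exceeds $1-1/k$, and not below this value, where $k$ is the degree of the worst-case loss as a polynomial in the source label distribution. Among the models that respect merging of labels, λ-shift is the only one for which a number of labels independent of $K$ suffices for all losses. For total variation, KL and $\chi^2$ balls, and for bounded likelihood ratios, there is a loss for which no $\alpha<1$ suffices, even if the class contains a hypothesis that is optimal in every region.

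## Introduction

A learning algorithm is judged on examples that it has not seen. Classical generalization bounds guarantee success with a number of labels that depends on the hypothesis class and not on the size of the input space. This independence is what makes learning possible in high dimension.

In domain adaptation the labeled examples come from a source domain and the hypothesis is tested on a different target domain, so some relation between the two must be assumed. (Mansour and Schain 2012) partition the input space into the $K$ regions provided by algorithmic robustness (Xu and Mannor 2010). They assume that in each region the target label distribution is a *λ-shift* of the source label distribution, and they minimize the resulting worst-case target loss. Their bound charges the maximal loss to a region with no labeled example. Since $K$ is typically exponential in the dimension, in practice almost all regions are of this kind.

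Later work kept the worst-case objective and changed the set of allowed label distributions. (Sahoo, Lei, and Wager 2022) bound the likelihood ratio at each input, and (Wang et al. 2025) bound the KL divergence. Their guarantees require an auxiliary function of the input to be smooth, or to be estimable at a given rate. (Mu et al. 2022) assume a finite input space. No such requirement arises for a divergence ball around the *joint* distribution (Duchi and Namkoong 2021; Aigner-Horev, Rosenberg, and Weiss 2026). This raises two questions. Which assumptions on the shift of the labels can be used with a classical number of labels? And how well can one do under the others?

We answer both questions for continuous shift models on finite label sets. To isolate the cost of labels, we give the algorithm the source and target masses of the regions, whose ratio is at most $B$. The algorithm may output any hypothesis, and it competes with a class of size at most $e^d$. Our results are the following.

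1. **The exact regret.** With $K^\alpha$ labels, $0<\alpha<1$, and with $d$ and $B$ fixed, the minimax regret converges to an explicit quantity $R_k$, where $k=\lfloor 1/(1-\alpha)\rfloor$, unless $1/(1-\alpha)$ is an integer. Theorem 3 also allows $d$ to grow polynomially.
2. **The possible growth rates.** If the worst-case loss is a polynomial of degree $k$ in the source label distribution, then $O\big(B(K^{1-1/k}d^{1/k}/\epsilon+d/\epsilon^2)\big)$ labels give regret $\epsilon$. For $k\ge2$, $d<K$ and small $\epsilon$, the first term is necessary for some loss. Every degree occurs (Theorem 4).
3. **Uniqueness of λ-shift.** Consider the models that respect merging of labels. Each of them, other than λ-shift, requires $\Omega(\sqrt K)$ labels for some loss. This holds even with two hypotheses, one of which is optimal in every region. For the models in common use, no budget $K^\alpha$ with $\alpha<1$ suffices (Theorem 5).

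In particular, for the likelihood ratio and KL models above, some assumption beyond the complexity of the hypothesis class is unavoidable. We also specialize the results to the hinge loss and the square loss (Theorem 6).

The main observation is that a small sample rarely contains more than $k$ examples from one region. The algorithm therefore cannot detect any advantage of one prediction over another that is invisible in $k$ labels, and $R_k$ is the largest such advantage. The main difficulty is to show that nothing else is lost. We use duality to turn the definition of $R_k$ into bounded scores on $k$-tuples of labels, and feed these scores to a multiplicative weights algorithm that passes once over the regions.

Several of our tools are known. That single labels cannot distinguish a mixture of label distributions from its mean underlies the impossibility results of (Barber 2020). (Ahdritz et al. 2024) use $k$ labels per input to estimate moments of such mixtures. Moment matching, and sample sizes of the form $K^{1-1/k}$, are familiar from property estimation (Raskhodnikova et al. 2009; Wu and Yang 2016; Kong and Valiant 2018). Our algorithm combines Hedge (Freund and Schapire 1997) with a minimax step in the style of (Blackwell 1956), as is done in multicalibration and omniprediction (Gupta et al. 2022; Gopalan et al. 2022). Theorem 5 is similar in spirit to the characterization of elicitable coherent risk measures (Ziegel 2016). Our bounds concern labels only: the algorithm enumerates the hypothesis class.

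## Model and Preliminaries

Let $Y$ be a finite label set and $\Delta_Y$ the set of distributions over it. The input space is partitioned into regions $X_1,\dots,X_K$. Region $X_i$ has mass $p_i$ under the target distribution $P$ and mass $q_i$ under the source distribution $Q$, where $p_i\le Bq_i$. We write $\sigma_i\in\Delta_Y$ for the source label distribution in $X_i$.

A *task* consists of a compact metric space $G$ of predictions, a finite set $A\subseteq G$, and a continuous loss $l:G\times Y\to[0,1]$. A hypothesis is a map $h:\{1,\dots,K\}\to G$. The class $H$ contains at most $e^d$ hypotheses, $d\ge1$, all with values in $A$.

Robustness is the reason for taking hypotheses to be constant on regions. Suppose that the loss of a predictor varies by at most $\epsilon$ on each $X_i\times\{y\}$. Replacing the predictor by its value at one point of each region then changes its loss by at most $\epsilon$ under every distribution. In particular, $P$ and $Q$ may have disjoint supports.

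### Shift Models

**Definition 1.** *A* shift model *$U$ assigns to each $\sigma\in\Delta_Y$ a compact convex set $U(\sigma)\subseteq\Delta_Y$ that contains $\sigma$ and is continuous in $\sigma$ in the Hausdorff metric. For $\ell\in\mathbb R^Y$ we let*
$$\psi(\ell,\sigma)\triangleq\max_{\rho\in U(\sigma)}\mathbb E_{y\sim\rho}\,\ell(y).$$

We abbreviate $\psi(l(g,\cdot),\sigma)$ to $\psi(g,\sigma)$. Note that $\psi(s\ell+c,\sigma)=s\psi(\ell,\sigma)+c$ for $s\ge0$. We use the following examples.

- *λ-shift:* $U(\sigma)=(1-\lambda)\sigma+\lambda\Delta_Y$, the contamination neighborhood of (Huber 1964). Here $\psi(\ell,\sigma)=(1-\lambda)\mathbb E_\sigma\ell+\lambda\max_y\ell(y)$.
- *Divergence balls:* $U(\sigma)=\{\rho:D(\rho\|\sigma)\le\delta\}$, where $D$ is the KL or $\chi^2$ divergence and $\delta>0$, or $D$ is total variation and $0<\delta<1$.
- *Bounded likelihood ratio:* $U(\sigma)=\{\rho:\sigma/\Gamma\le\rho\le\Gamma\sigma\}$, where $\Gamma>1$.
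- *Best of $k$:* $U(\sigma)$ is the set of distributions of a label that is selected, by any randomized rule, from $k$ independent draws from $\sigma$.

The target may use any label distribution from $U(\sigma_i)$ in region $X_i$. The worst-case target loss of $h$ is therefore
$$\mathcal L(h)\triangleq\sum_{i=1}^K p_i\,\psi(h(i),\sigma_i).$$

An adaptation algorithm knows $p$, $q$ and $H$, receives $m$ labeled examples drawn i.i.d. from $Q$, and outputs a hypothesis $\hat h$, not necessarily in $H$. Knowing $p$ and $q$ corresponds to having unlimited unlabeled data from both domains. This only strengthens our lower bounds. Without such data, the required sample sizes grow with $K$ even if the labels do not shift (Ben-David and Urner 2012).

**Definition 2.** *The* minimax regret *of a shift model and a task is*
$$\mathrm{Reg}(K,m,d,B)\triangleq\sup_{p,q,H}\ \inf_{\hat h}\ \sup_{\sigma_1,\dots,\sigma_K}\Big(\mathbb E\,\mathcal L(\hat h)-\min_{h\in H}\mathcal L(h)\Big).$$
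*An instance is* well specified *if there is $h\in H$ such that, for every $i$, $h(i)$ minimizes $\psi(\cdot,\sigma_i)$ over $G$.*

The regret may be negative when $G\ne A$.

### Hidden Scenarios

A *scenario* is a distribution $\nu$ of a pair $(a,\sigma)\in A\times\Delta_Y$. Given the pair, let $\mathbf y\sim\sigma^k$ be a tuple of $k$ independent labels.

**Definition 3.** *A scenario is* $k$-hidden *if $\mathbf y$ is independent of $a$. We let*
$$W(\nu)\triangleq\min_{g\in G}\mathbb E_\nu\psi(g,\sigma)-\mathbb E_\nu\psi(a,\sigma),\qquad R_k\triangleq\max\{W(\nu):\nu\text{ is $k$-hidden}\}.$$

Thus $W(\nu)$ is the advantage of the prediction $a$, which may be correlated with $\sigma$, over the best fixed prediction. A scenario is $k$-hidden exactly when the conditional moments of $\sigma$ given $a$, up to degree $k$, do not depend on $a$.

The scenarios form a weakly compact set on which $W$ is continuous, so the maximum is attained, and $1\ge R_1\ge R_2\ge\dots\ge-1$. If $\nu$ is $k$-hidden for every $k$, then $\sigma$ is independent of $a$ and $W(\nu)\le0$. By compactness, $\lim_kR_k\le0$.

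## Adaptation Bounds using Hidden Scenarios

We start with the dual form of $R_k$. For a distribution $\mu$ over $G$ we write $\psi(\mu,\sigma)=\mathbb E_{g\sim\mu}\psi(g,\sigma)$.

**Lemma 1.** *Fix $k\ge1$ and $\gamma>0$, and let $R=R_k+\gamma$. There is $M\ge1$ such that for every $\omega\in\Delta_A$ there are a distribution $\mu$ over $G$ and a function $f:A\times Y^k\to[-M,M]$ with*
$$\sum_{a}\omega_af(a,\mathbf y)=0\qquad\text{for all }\mathbf y,\tag{1}$$
$$\psi(\mu,\sigma)-\psi(a,\sigma)\le R+\mathbb E_{\mathbf y\sim\sigma^k}f(a,\mathbf y)\qquad\text{for all }a,\sigma.\tag{2}$$
*If $\psi(a,\cdot)$ is a polynomial of degree at most $k$ for every $a\in A$, the same holds with $R=0$ and with $M$ depending only on $k$.*

*Proof.* Let $\mathrm{Dep}(\nu)=\sum_{a,\mathbf y}|\Pr(a,\mathbf y)-\Pr(a)\Pr(\mathbf y)|$. This function is continuous and vanishes exactly on the $k$-hidden scenarios. It is therefore bounded away from zero on the compact set $\{W\ge R\}$. Since $W$ is bounded, there is $C>0$ such that $W(\nu)\le R+C\,\mathrm{Dep}(\nu)$ for every $\nu$.

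Fix $\omega$. For $u:A\times Y^k\to[-1,1]$ let $\tilde u(a,\mathbf y)=u(a,\mathbf y)-\sum_b\omega_bu(b,\mathbf y)$. If $a$ has marginal $\omega$ under $\nu$, then $\mathrm{Dep}(\nu)=\max_u\mathbb E\,\tilde u(a,\mathbf y)$. Hence, with $\nu$ ranging over such scenarios,
$$\max_\nu\ \min_{\mu,u}\ \mathbb E\big[\psi(\mu,\sigma)-\psi(a,\sigma)-C\tilde u(a,\mathbf y)\big]\le R.$$
The payoff is affine and continuous in each of $\nu$ and $(\mu,u)$, and both range over compact convex sets. By the minimax theorem (Sion 1958), a single pair $(\mu,u)$ keeps the payoff at most $R$ for all these $\nu$. Let
$$c_a=\max_\sigma\big[\psi(\mu,\sigma)-\psi(a,\sigma)-C\,\mathbb E_{\mathbf y\sim\sigma^k}\tilde u(a,\mathbf y)\big],\qquad\bar c=\sum_a\omega_ac_a.$$
The scenario that pairs each $a$ with its maximizing $\sigma$ shows that $\bar c\le R$. Now $f(a,\mathbf y)=C\tilde u(a,\mathbf y)+c_a-\bar c$ satisfies (1) and (2), and $|f|\le6C+2$.

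In the polynomial case, we make $\psi(a,\cdot)$ homogeneous using $\sum_y\sigma^y=1$. This gives $\psi(a,\sigma)=\mathbb E_{\mathbf y\sim\sigma^k}\xi_a(\mathbf y)$ for a unique symmetric function $\xi_a$. The value $\xi_a(\mathbf y)$ is a linear functional of the restriction of $\psi(a,\cdot)$ to the face spanned by the labels in $\mathbf y$. This face has at most $k$ vertices and $0\le\psi\le1$, so $|\xi_a|$ is bounded by a function of $k$. Take $\mu=\omega$ and $f(a,\mathbf y)=\sum_b\omega_b\xi_b(\mathbf y)-\xi_a(\mathbf y)$. □

**Theorem 1.** *For every shift model, task, $k\ge1$ and $\gamma>0$ there is a constant $C$ such that, for all $K,d,B$ and $\epsilon\in(0,1]$, if*
$$m\ge CB\Big(\frac{K^{1-1/k}d^{1/k}}{\epsilon}+\frac d{\epsilon^2}\Big)\tag{3}$$
*then $\mathrm{Reg}(K,m,d,B)\le R_k+\gamma+\epsilon$. If $\psi(a,\cdot)$ is a polynomial of degree at most $k$ for every $a\in A$, then (3) gives $\mathrm{Reg}\le\epsilon$, with $C$ depending only on $k$.*

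*Proof.* Take $R$ and $M$ from Lemma 1. We prove the bound $R+5\epsilon$, and the theorem follows by rescaling $\epsilon$.

*Preparing the sample.* Draw $N\sim\mathrm{Poi}(m/2)$. By Chebyshev's inequality $\Pr(N>m)\le2/m\le\epsilon$. At a cost of $\epsilon$ we may therefore analyze the algorithm as if $N$ examples were always available. Keep each example from $X_i$ with probability $p_i/(Bq_i)$. The regions now hold independent $\mathrm{Poi}(np_i)$ numbers of examples, where $n=m/(2B)$.

Discard the regions with $p_i<\epsilon/K$, and predict arbitrarily there. Divide each remaining region into $\lceil np_i\rceil$ *slots* of equal mass, and send each of its examples to a uniformly random slot. Let $w_s$ be the mass of slot $s$ and let $x_s=nw_s\le1$. The slots are independent, and slot $s$ holds $\mathrm{Poi}(x_s)$ examples. Call it *full* if it holds at least $k$. This has probability $\zeta_s\ge x_s^k/(e\,k!)$.

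*The algorithm.* Give every $h\in H$ weight 1, set $\eta=d/\epsilon$, and process the slots in a fixed order. At a slot $s$ of region $i$:

1. Let $\omega_s$ be the distribution of $h(i)$ when $h$ is drawn in proportion to the current weights. Obtain $(\mu_s,f_s)$ from Lemma 1.
2. If the slot is full, let $\mathbf y_s$ be its first $k$ labels and set $z_s(h)=(w_s/\zeta_s)f_s(h(i),\mathbf y_s)$. Otherwise set $z_s(h)=0$.
3. Multiply the weight of each $h$ by $\exp(\eta z_s(h))$.

Finally, for each remaining region $i$, choose one of its slots $s$ uniformly and draw $\hat h(i)$ from $\mu_s$.

*Size of the updates.* Let $b=\max_sw_s/\zeta_s$ and $V=\sum_sw_s^2/\zeta_s$. Write $c_k=e\,k!\,2^k$ and $\theta=K^{k-1}/(\epsilon n)^k$. We claim that
$$b\le c_k(1/n+\epsilon\theta),\qquad V\le c_k(1/n+\epsilon^2\theta).$$
If $x_s\ge1/2$ or $k=1$, then $w_s/\zeta_s\le c_k/n$. As $\sum_sw_s\le1$, such slots account for the terms $c_k/n$. Any other slot is an entire region, so there are at most $K$ of them, and each has $w_s\ge\epsilon/K$. For these slots $k\ge2$, and
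$$\frac{w_s}{\zeta_s}\le\frac{e\,k!}{n^k}\Big(\frac K\epsilon\Big)^{k-1},\qquad\frac{w_s^2}{\zeta_s}\le\frac{e\,k!}{n^k}\Big(\frac K\epsilon\Big)^{k-2}.$$
This proves the claim. With $C=4c_kM^2$, condition (3) gives $\eta Mb\le1$ and $\eta M^2V\le\epsilon$.

*The regret.* By (1), the weighted average of $z_s(h)$ over $H$ is zero. Also $|\eta z_s(h)|\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Hence a full slot increases the logarithm of the total weight by at most $\eta^2M^2w_s^2/\zeta_s^2$, and any other slot leaves it unchanged. The logarithm starts at no more than $d$, and ends at no less than $\eta\sum_sz_s(h)$ for each $h\in H$. Taking expectations,
$$\mathbb E\sum_sz_s(h)\le d/\eta+\eta M^2V\le2\epsilon.$$
The pair $(\mu_s,f_s)$ depends only on the earlier slots. So by (2),
$$\mathbb E[z_s(h)\mid\text{earlier slots}]\ge w_s\big(\psi(\mu_s,\sigma_i)-\psi(h(i),\sigma_i)-R\big).$$
Summing over the slots, the remaining regions contribute at most $2\epsilon$ to $\mathbb E\mathcal L(\hat h)-\mathcal L(h)-R$. The discarded regions have total mass at most $\epsilon$, and $R\ge-1$, so they contribute at most $2\epsilon$. Adding the cost of the event $N>m$ gives $5\epsilon$. □

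We now prove the matching lower bound. The parameter $\tau$ is the target mass of the hard part of the instance.

**Theorem 2.** *Let $\nu$ be a $k$-hidden scenario, and let $1\le J<K$ be an integer with $|A|^J\le e^d$. Let $\tau\in(0,1]$, and assume that $\tau=1$ or $G=A$. Then, with $x=4\tau m/(BK)$,*
$$\mathrm{Reg}(K,m,d,B)\ge\tau\Big(W(\nu)-2x-\frac{2K}{J}x^{k+1}\Big).$$
*If $G=A$ and $a$ minimizes $\psi(\cdot,\sigma)$ almost surely under $\nu$, the bound holds already on well specified instances.*

*Proof.* Let $N=\lfloor(K-1)/J\rfloor$, so that $JN\ge K/4$. Form $J$ blocks of $N$ regions each from $X_1,\dots,X_{K-1}$. Give each of these regions target mass $\tau/(JN)$ and source mass $\tau/(BJN)$, and give all the remaining mass to $X_K$.

Outside the blocks, fix any label distribution $\sigma_0$, and let $a_0$ minimize $\psi(\cdot,\sigma_0)$ over $A$. Let $H$ consist of the hypotheses with values in $A$ that equal $a_0$ outside the blocks and are constant on each block. Since $\tau=1$ or $G=A$, no algorithm gains over $H$ outside the blocks.

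Choose the instance at random. Independently for each block, draw $a$ from its marginal under $\nu$, and then draw the $\sigma_i$ of the block i.i.d. from $\nu(\cdot\mid a)$. Let $h^*\in H$ predict on each block its value of $a$. Under the last assumption of the theorem, $h^*$ shows that the instance is well specified.

Fix a region $i$ in a block. Call it *good* if it holds no example and no region of its block holds more than $k$. By a union bound, this fails with probability at most $x+(K/J)x^{k+1}$.

Condition on the regions of the $m$ examples, which are independent of the instance, and suppose that $i$ is good. Given $a$, the labels in different regions of the block are independent of each other and of $\sigma_i$. Since $\nu$ is $k$-hidden, their distribution does not depend on $a$. Therefore the whole sample, and with it $\hat h(i)$, is independent of the pair $(h^*(i),\sigma_i)$, which has distribution $\nu$. It follows that the conditional expectation of $\psi(\hat h(i),\sigma_i)-\psi(h^*(i),\sigma_i)$ is at least $W(\nu)$.

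When $i$ is not good, this difference is at least $-1\ge W(\nu)-2$. Summing over the regions bounds the regret on average over the instances, and hence for one of them. □

Together the two bounds determine the limit of the regret.

**Theorem 3.** *Fix a shift model, a task with $|A|\ge2$, and $B\ge1$. Let $m=K^{\alpha+o(1)}$ and $d=K^{\beta+o(1)}$, where $0\le\beta<\alpha<1$ and $d\ge\ln|A|$. If $(1-\beta)/(1-\alpha)$ is not an integer, then*
$$\lim_{K\to\infty}\mathrm{Reg}(K,m,d,B)=R_k,\qquad k=\Big\lfloor\frac{1-\beta}{1-\alpha}\Big\rfloor.$$

*Proof.* We have $\alpha>\beta$ and $k(1-\alpha)<1-\beta$. So for any fixed $\gamma$ and $\epsilon$, condition (3) holds for large $K$, and the upper limit is at most $R_k$.

For the lower limit, apply Theorem 2 to an optimal scenario, with $\tau=1$ and $J=\lfloor d/\ln|A|\rfloor$. Then $x\to0$, and $(K/J)x^{k+1}=K^{1-\beta-(k+1)(1-\alpha)+o(1)}\to0$. □

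## The Degree of a Shift Model

**Definition 4.** *The* degree *of $U$ is the least $k\ge1$ such that $\psi(\ell,\cdot)$ is a polynomial of degree at most $k$ for every $\ell\in\mathbb R^Y$. It is $\infty$ if there is no such $k$.*

λ-shift has degree 1. For the best of $k$ model, $\psi(\ell,\sigma)=\mathbb E_{\mathbf y\sim\sigma^k}\max_j\ell(y_j)$. For the indicator of a label of probability $t$ this equals $1-(1-t)^k$, so the degree is exactly $k$ when $|Y|\ge2$.

**Theorem 4.** *(a) If $U$ has degree at most $k$, then (3) gives regret at most $\epsilon$ for every task, with $C$ depending only on $k$.*

*(b) If $U$ has degree at least $k\ge2$, there are a task with two predictions and $c>0$ such that, for all $B$, all $d<K$ and all $\epsilon\le c$, regret at most $\epsilon$ requires*
$$m\ge cBK^{1-1/k}d^{1/k}/\epsilon.$$

*Proof.* Part (a) is contained in Theorem 1.

For (b), take $\ell\in[0,1]^Y$ such that $\psi(\ell,\cdot)$ is not a polynomial of degree less than $k$. These polynomials form a finite dimensional space. Hence some finitely supported signed measure annihilates all of them but not $\psi(\ell,\cdot)$. Normalizing its positive and negative parts gives distributions $\pi_0,\pi_1$ over $\Delta_Y$ with equal moments up to degree $k-1$. The values $v_j=\mathbb E_{\pi_j}\psi(\ell,\sigma)$ differ, say $v_0<v_1$.

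Let $G=A=\{0,1\}$. Prediction 0 has loss $\ell$, and prediction 1 has the constant loss $(v_0+v_1)/2$. Draw $a$ uniformly and $\sigma\sim\pi_a$. This scenario is $(k-1)$-hidden, and its advantage is $W=(v_1-v_0)/4$.

For $\epsilon\le W/4$, apply Theorem 2 with $J=\lfloor d\rfloor\ge d/2$ and $\tau=4\epsilon/W$. If
$$m\le(W^2/128)\,BK^{1-1/k}J^{1/k}/\epsilon,$$
then $x\le(W/8)(J/K)^{1/k}$. The regret is then at least $\tau W/2=2\epsilon$. □

Thus, for fixed $d$ and $B$, the threshold exponent of $K$ for vanishing regret on all tasks is $1-1/\deg U$. For infinite degree, the sufficiency of $m=K$ follows from Theorem 1 and $\lim_kR_k\le0$. The possible exponents are exactly $0,\frac12,\frac23,\frac34,\dots$ and $1$.

## Uniqueness of λ-shift

In the robustness framework the label space is partitioned as well, and that partition is a choice of the analyst. A notion of shift should therefore be defined for every label set, and should commute with merging labels.

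**Definition 5.** *A* consistent family *consists of a shift model $U_Y$ for every finite $Y$, such that $\kappa(U_Y(\sigma))=U_{Y'}(\kappa\sigma)$ for every surjection $\kappa:Y\to Y'$, where $\kappa$ acts on distributions by merging labels. Its* profile *$\varphi(t)$ is the largest probability that $U_{\{0,1\}}$ allows for a label whose source probability is $t$.*

All our examples are consistent. For the best of $k$ model, a selection rule on either label set induces one on the other. For the remaining examples, merging labels preserves the defining constraint. Conversely, a merged distribution can be lifted by splitting each class in proportion to $\sigma$, or arbitrarily if the class has no source mass.

Consistency gives
$$\psi(\mathbf 1_S,\sigma)=\varphi(\sigma(S))\qquad\text{for every nonempty proper }S\subset Y.\tag{4}$$
The profile is continuous, and $t\le\varphi(t)\le1$. Applying (4) to nested subsets of three labels shows that it is nondecreasing.

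The profile is $\min(1,t+\delta)$ for total variation, and $\min(\Gamma t,\,1-(1-t)/\Gamma)$ for bounded likelihood ratios. For KL and $\chi^2$ balls it vanishes at 0 and equals 1 in a neighborhood of 1. In these four cases it is affine on some interval but not on $[0,1]$.

**Theorem 5.** *Consider a consistent family with profile $\varphi$.*

*(a) If $\varphi$ is affine, the family is λ-shift with $\lambda=\varphi(0)$. For every task and every $K$, $O(Bd/\epsilon^2)$ labels then give regret $\epsilon$.*

*(b) Otherwise, there are a task with four labels and two predictions, and $c>0$, with the following property. For every $K\ge2$ there are masses $p=q$ and a class of two hypotheses on which every algorithm with $m\le c\sqrt K$ has regret at least $c$ on some well specified instance.*

*(c) If $\varphi$ is affine on some interval but not on $[0,1]$, the task in (b) can be chosen so that, for every $\alpha<1$, the regret on such instances with $m=K^\alpha$ stays bounded away from zero as $K\to\infty$.*

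*Proof.* (a) Since $\varphi(1)=1$, we have $\varphi(t)=\lambda+(1-\lambda)t$. Let $|Y|\ge2$. Applying (4) to the complement of a label $y$ gives $\rho^y\ge(1-\lambda)\sigma^y$ for all $\rho\in U(\sigma)$. So $U(\sigma)$ is contained in the λ-shift set.

Applying (4) to $\{y\}$ gives some $\rho\in U(\sigma)$ with $\rho^y=(1-\lambda)\sigma^y+\lambda$. The lower bounds on the other coordinates force $\rho$ to be the vertex of the λ-shift set that adds mass $\lambda$ to $y$. By convexity the two sets are equal. The label bound is Theorem 4(a) with $k=1$.

For (b) and (c) we use $Y=\{0,1\}^2$ and $G=A=\{0,1\}$. On the label $(y',y'')$, prediction 0 has loss $sy'$ and prediction 1 has loss $ty''+r$, where $s,t>0$ and $r\in\mathbb R$ will be chosen. A common increasing affine map puts both losses in $[0,1]$. Let $u$ and $v$ be the means of $y'$ and $y''$ under $\sigma$. By (4), $\psi(0,\sigma)-\psi(1,\sigma)$ is a positive multiple of
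$$F(u,v)=s\varphi(u)-t\varphi(v)-r.$$

Suppose that we find finitely supported distributions $\pi_0$ on $\{F<0\}$ and $\pi_1$ on $\{F>0\}$, over $\Delta_Y$, with equal moments up to degree $k$. Draw $a$ uniformly and $\sigma\sim\pi_a$. This scenario is $k$-hidden, and $a$ is always the unique optimal prediction, so $W>0$. Theorem 2 with $J=\tau=B=1$ then gives regret at least
$$W-8m/K-2K(4m/K)^{k+1}$$
on well specified instances. It remains to find such a pair for $k=1$ in case (b), and for every $k$ in case (c).

(b) For an interval $I=[u_0,u_1]$ with $\varphi(u_0)<\varphi(u_1)$, let
$$\theta(I)=\frac{\varphi((u_0+u_1)/2)-\varphi(u_0)}{\varphi(u_1)-\varphi(u_0)}.$$
We claim that $\theta$ is not constant. If it were, monotonicity would give $\varphi((u_0+u_1)/2)=(1-\theta)\varphi(u_0)+\theta\varphi(u_1)$ for all $u_0<u_1$. Rescale $\varphi$ so that it runs from 0 to 1. Its values at $\frac14,\frac12,\frac34$ are then $\theta^2$, $\theta$ and $2\theta-\theta^2$. The identity on $[\frac14,\frac34]$ becomes $\theta(1-\theta)(1-2\theta)=0$. The value $\theta=0$ contradicts continuity at 1, and $\theta=1$ contradicts continuity at 0. The value $\theta=\frac12$ makes $\varphi$ affine. This proves the claim.

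Choose $I=[u_0,u_1]$ and $I'=[v_0,v_1]$ with $\theta(I)>\theta(I')$. Set $s=\varphi(v_1)-\varphi(v_0)$ and $t=\varphi(u_1)-\varphi(u_0)$. Then $F$ takes the same value at $(u_0,v_0)$ and at $(u_1,v_1)$, and at their midpoint it is larger by $st(\theta(I)-\theta(I'))$. Choose $r$ so that $F$ is negative at the two endpoints and positive at the midpoint. Let $\pi_0$ be uniform on two label distributions with means $(u_0,v_0)$ and $(u_1,v_1)$, and let $\pi_1$ be the point mass at their average.

(c) Take $s=t=1$, and let $\varphi$ be affine on the open interval $I\subset(0,1)$. We first choose $r$ and a line $L$ such that, inside the open unit square, $F$ changes sign across a segment of $L$ and is nonzero at some point of $L$.

- Suppose that $\varphi$ has slope $s'>0$ on $I$. Since $\varphi$ is not affine, there are $0<\delta<|I|$ and $v\in(0,1-\delta)$ with $\varphi(v+\delta)-\varphi(v)\ne s'\delta$. Take $r=s'\delta$ and $L=\{u=v+\delta\}$. On $I\times I$ we have $F=s'(u-v-\delta)$, as required.
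- Suppose that $\varphi$ equals a constant $\varphi_I$ on $I$. Choose $v_0\in(0,1)$ that is the only preimage of $\varphi(v_0)$. All but countably many values in $(\varphi(0),\varphi(1))$ have a single preimage, so this is possible. Take $r=\varphi_I-\varphi(v_0)\ne0$ and $L=\{v=v_0\}$. Then $F=\varphi(v_0)-\varphi(v)$ for $u\in I$, while $F(v_0,v_0)=-r$.

Next, no nonzero polynomial $T(u,v)$ is nonnegative on $\{F>0\}$ and nonpositive on $\{F<0\}$. Indeed, write $T=\Lambda^jT'$, where $\Lambda$ is an affine function defining $L$, and $T'$ has finitely many zeros on $L$. The sign change across the segment forces $j$ to be odd. But then $T$ takes both signs in every neighborhood of the point of $L$ at which $F\ne0$, which is a contradiction.

Now fix $k$, and map $(u,v)$ to the vector of nonconstant monomials $u^iv^j$ with $i,j\le k$. The images of $\{F>0\}$ and $\{F<0\}$ have intersecting convex hulls, since a separating hyperplane would give a polynomial $T$ as above. A common point yields finitely supported distributions on the two sets that agree on all these monomials. Let $\sigma$ be the product of Bernoulli distributions with means $u$ and $v$. Every monomial of degree at most $k$ in $\sigma$ has degree at most $k$ in each of $u$ and $v$, so we obtain the required $\pi_0$ and $\pi_1$. □

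Smoothness does not remove these lower bounds in high dimension. On $\{0,1\}^D$ with the maximum norm, every map into $\Delta_Y$ is 1-Lipschitz in total variation, and we may take $K=2^D$.

## Robust Domain Adaptation for Classification and Regression

The tasks above were designed for the lower bounds. We now show that the same behavior occurs for the losses of SVM and of ridge regression.

Let $Y=\{-1,1\}$ and $G=[-1,1]$, and let $U$ belong to a consistent family. We use the scaled hinge loss $(1-gy)/2$ and the scaled square loss $(g-y)^2/4$. Identify $\sigma$ with the probability $t$ of the label $-1$. Then
$$\psi(g,t)=\begin{cases}\psi_0(g)+g\,(\varphi(t)-\frac12)&g\ge0,\\[2pt] \psi_0(g)+|g|\,(\varphi(1-t)-\frac12)&g\le0,\end{cases}\tag{5}$$
where $\psi_0(g)=\frac12$ for the hinge loss and $\psi_0(g)=(1+g^2)/4$ for the square loss. If $\varphi(0)\ge\frac12$, predicting 0 is always optimal and there is nothing to learn.

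Let $\mathcal E_k$ be the distance, in the maximum norm on $[0,1]$, from $\varphi$ to the polynomials of degree at most $k$.

**Theorem 6.** *For both losses and every finite $A$, $R_k\le2\mathcal E_k$. If $\varphi(0)<\frac12$, there is $c>0$, depending only on $\varphi$, such that whenever $\mathcal E_k>0$:*

*(a) $R_k\ge c\,\mathcal E_k$ for the hinge loss with $A=\{-1,0,1\}$;*

*(b) $R_k\ge c\,\mathcal E_k^2$ for the square loss with a suitable set $A$ of two points.*

*Proof.* By (5), each $\psi(a,\cdot)$ is within $\mathcal E_k$ of a polynomial $T_a$ of degree at most $k$. In a $k$-hidden scenario in which $a$ has marginal $\omega$, we have $\mathbb E\,T_a(t)=\sum_b\omega_b\,\mathbb E\,T_b(t)$. Hence $W\le2\mathcal E_k$.

For the lower bounds we use the duality between uniform approximation and moment matching (see (Wu and Yang 2016)). It gives two distributions on $[0,1]$ with the same first $k$ moments, under which the means of $\varphi$ differ by $2\mathcal E_k$. Mix each of them, with weight $s$, into a common distribution $\pi$ of weight $1-s$. This gives $\pi_0,\pi_1$ with the same first $k$ moments, and with $v_j=\mathbb E_{\pi_j}\varphi$ satisfying $v_1-v_0=2s\mathcal E_k$.

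In both parts we choose $s$ depending only on $\varphi$, and arrange that the common mean of $t$ is at most $\frac12$. Then $\mathbb E\varphi(1-t)\ge\mathbb E(1-t)\ge\frac12$, so by (5) no negative prediction is better than 0.

(a) Since $\mathcal E_k>0$, we have $\varphi(t_0)>t_0$ for some $t_0\in(0,1)$. Mixing $t_0$ with one of the endpoints gives a distribution with mean $\frac12$ and $\mathbb E\varphi>\frac12$. Moving a little mass to 0 gives a distribution $\pi^+$ with mean below $\frac12$ and $\mathbb E\varphi>\frac12$. The point mass at 0 has $\mathbb E\varphi<\frac12$. So for a small enough $s$, some mixture $\pi$ of $\pi^+$ and this point mass gives $v_0+v_1=1$, with the mean of $t$ below $\frac12$.

With equal probabilities, take $a=1$ and $t\sim\pi_0$, or $a=0$ and $t\sim\pi_1$. Every fixed prediction has expected loss at least $\frac12$, while $a$ has expected loss $(v_0+\frac12)/2$. Hence $W=s\mathcal E_k/2$.

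(b) Let $\pi$ be the point mass at 0, and take $s\le\frac12$ small enough that $s+(1-s)\varphi(0)<\frac12$. Then $v_0<v_1<\frac12$. Under $\pi_j$ the best prediction is $g_j=1-2v_j$, and a prediction $g\ge0$ loses an additional $(g-g_j)^2/4$. Draw $j$ uniformly, and take $a=g_j$ and $t\sim\pi_j$. Then $W=(g_0-g_1)^2/16=s^2\mathcal E_k^2$. □

With $k=1$, this shows that among consistent families with $\varphi(0)<\frac12$, λ-shift is the only one under which the worst-case hinge loss can be minimized, for all classes, with a number of labels independent of $K$. The same holds for the square loss.

## Example

We illustrate the results with the hinge loss and a total variation ball of radius $0<\delta<\frac12$, keeping $d$ and $B$ fixed.

First let $A=\{-1,0,1\}$ and $d\ge\ln3$. The profile $\min(1,t+\delta)$ is an affine function plus a nonzero multiple of $|t-(1-\delta)|$. The best approximation of such a function by polynomials of degree $k$ has error $\Theta(1/k)$ (Bernstein 1938). By Theorems 3 and 6, the limiting regret with $K^\alpha$ labels is $\Theta(1-\alpha)$. Reaching a small fixed regret $\epsilon$ therefore takes $K^{1-\Theta(\epsilon)}$ labels, with constants depending on $\delta$. The same calculation applies to bounded likelihood ratios. Under λ-shift, $O(Bd/\epsilon^2)$ labels suffice.

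Now let $A=\{-1,1\}$, so that the class contains only ordinary classifiers, while the algorithm may still predict 0. We claim that $R_1\le0$.

Take a 1-hidden scenario, and let $\bar t$ be the common conditional mean of $t$ given $a$. By symmetry we may assume that $\bar t\le\frac12$. Since $\varphi(t)\ge\delta+(1-\delta)t$, the conditional loss of $a$ is at least $\delta+(1-\delta)\bar t$ when $a=1$, and at least $\delta+(1-\delta)(1-\bar t)$ when $a=-1$.

If $\delta+(1-\delta)\bar t\ge\frac12$, the prediction 0 is as good as $a$. Otherwise $\bar t+(1-\delta)\bar t<1-\delta$, and we predict 1. This ties with $a$ when $a=1$. When $a=-1$, its conditional loss is at most $\bar t+\delta<\delta+(1-\delta)(1-\bar t)$. In both cases $W\le0$.

By Theorem 1, any fixed positive regret is then achieved with a number of labels independent of $K$. So for a particular task, an algorithm that predicts outside the class can succeed even though the shift model has infinite degree. The value $R_k$ identifies exactly when this happens.
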